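# Long steps in semidefinite optimization: a dichotomy for analytic symmetrization schemes and counterexamples for the AHO direction

Claude

*Autonomous unpublished manuscript*

**Abstract** Primal-dual interior-point methods for semidefinite optimization must symmetrize the equation $XS=\mu I$. With short steps, every scheme in the Monteiro–Zhang family can be used. We ask which schemes allow long steps. For schemes that act block by block and depend analytically on the iterate, the classical long-step algorithm converges from every point of its neighborhood, on every strictly feasible problem, if and only if the scheme is commutative. Every commutative scheme needs only $O(n\log(n\mu_0/\varepsilon))$ iterations, with a constant that is independent of the scheme.

For the Alizadeh–Haeberly–Overton (AHO) direction, used without higher-order corrections, we give three further counterexamples. First, two full steps from a point $\zeta(I,0,I)$, arbitrarily well centered in the operator norm, can lead to a feasible point from which no centering parameters in $[0,1]$ and no primal and dual step lengths reduce the duality gap by more than ten percent. Second, with a fixed proximity threshold, damped AHO steps can fail to reach their target once the barrier update exceeds a constant times $1/\sqrt n$, and this order is sharp. Third, methods that use a common step length and keep $XS+SX$ positive semidefinite can need exponentially many iterations in the input size, already for $n=2$.

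**Keywords** Semidefinite optimization · Primal-dual method · Symmetrization · AHO direction · Polynomial complexity

**Mathematics Subject Classifications** 90C22 · 90C51

## 1 Introduction

Many interior-point methods for linear optimization (LO) have been carried over to semidefinite optimization (SDO). Each such extension involves a choice that does not arise in LO, because the linearized centering equation has to be symmetrized. The best known choices give the AHO direction [1], the two HKM directions [4, 7, 9] and the Nesterov–Todd (NT) direction [14]. All of them belong to the Monteiro–Zhang family [9, 12, 18].

Mansouri and Roos [8] analyzed a full-Newton step infeasible method with the NT direction and a barrier update $\theta$ of order $1/n$. They closed by pointing to larger updates as the way to practical efficiency, and by asking whether other symmetrization schemes can be used. For small updates the scheme does not matter. Monteiro [10] proved this for feasible methods, and Section 3.3 shows that his argument also applies to the method of [8]. The difficulty lies in combining other schemes with large updates.

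Monteiro and Zhang [12] extended the long-step method of Kojima et al. [5] to the *commutative* schemes. Their bound is $O(n\log(1/\varepsilon))$ for NT and $O(n^{3/2}\log(1/\varepsilon))$ for HKM, and in general it involves a condition number of the scheme; see also [13]. Large-update methods with damped NT steps are polynomial as well [15].

The AHO scheme is not commutative. Its direction exists near the central path [11], but it may fail to exist elsewhere [16]. Kojima et al. [6] proved global convergence of an AHO method in a neighborhood defined through $XS+SX$. To our knowledge, it has remained open whether commutativity is needed for long steps, and whether the long-step AHO method is polynomial.

In this paper we settle both questions. Theorem 4.5 concerns schemes that are analytic and act block by block, as the four schemes above do. It states that such a scheme either is commutative and attains the LO bound, or makes the long-step algorithm converge to a non-optimal point on some problem.

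For the AHO direction, Theorems 5.2 and 5.3 show that the failure cannot be repaired by dropping the neighborhood, by another line search, or by separate primal and dual step lengths. All Newton systems in these examples are nonsingular. Theorem 5.4 shows that neighborhoods defined through $XS+SX$, with a common step length, do not give a polynomial method either.

Two ideas are borrowed. Failure through summable step lengths was exhibited for nonconvex problems by Wächter and Biegler [17]. Repeating scalar constraints in order to steer an interior-point method is a device of Deza et al. [2]. Our use of many coordinates to force one coordinate to move quickly is also related in spirit to the counterexample of Gu and Roos [3].

Sections 2 and 3 contain notation and preliminaries. Section 4 proves the dichotomy, Section 5 treats the AHO direction, and Section 6 contains concluding remarks.

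## 2 Notations

We write $\mathbf S^k$, $\mathbf S^k_+$ and $\mathbf S^k_{++}$ for the symmetric, positive semidefinite and positive definite matrices of order $k$. We put $X\bullet S=\mathbf{Tr}(XS)$ and $X\circ S=(XS+SX)/2$. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm. The vector of ones is $e$, the unit vectors are $e_i$, and $\lambda(XS)$ is the vector of eigenvalues of $XS$.

Matrices may be block diagonal with prescribed block orders, and $n$ is their total order. The notation $(X;x)$ denotes a block $X$ followed by scalar blocks $x_j$.

## 3 Preliminaries

### 3.1 The SDO problem

We consider the pair

$$
(P)\ \ \min\{C\bullet X: A_i\bullet X=b_i,\ X\succeq0\},\qquad
(D)\ \ \max\Big\{b^Ty:\sum_i y_iA_i+S=C,\ S\succeq0\Big\},
$$

with linearly independent $A_i$. Let $\mathcal L=\{X:A_i\bullet X=0\text{ for all }i\}$. The linear constraints say that $X\in\bar X+\mathcal L$ for a fixed $\bar X$, and that $S\in C+\mathcal L^\perp$. We omit $y$, which is determined by $S$.

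Conversely, a subspace $\mathcal L$ and a positive definite pair $(\bar X,C)$ define a strictly feasible problem, and we specify our examples in this way. Such a problem has optimal solutions with zero duality gap.

We write $\mu=X\bullet S/n$. The central path consists of the strictly feasible pairs with $XS=\mu I$. Proximity to a target $\tau>0$ is measured by

$$\delta(X,S;\tau)=\|\lambda(XS)/\tau-e\|.$$

### 3.2 Symmetrization schemes

A *scheme* assigns to each pair in $\mathbf S^k_{++}\times\mathbf S^k_{++}$ a matrix $W\in\mathbf S^k_{++}$, and it is applied to each block separately. The direction with target $\tau\ge0$ solves the square linear system

$$
X+\Delta X\in\bar X+\mathcal L,\qquad S+\Delta S\in C+\mathcal L^\perp,\qquad WR+R^TW=0, \tag{1}
$$

where

$$R=XS+\Delta X\,S+X\Delta S-\tau I .$$

This is the Monteiro–Zhang direction for the scaling $P$ with $P^TP=W$. The AHO scheme is $W=I$. The HKM schemes are $W=S$ and $W=X^{-1}$, and the NT scheme is defined by $WXW=S$.

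A scheme is *analytic* if $W$ is a real analytic function of $(X,S)$ for each $k$. It is *commutative* if $WXS$ is always symmetric. The four schemes above are analytic, and all but AHO are commutative. For the AHO scheme, one obtains the same directions if a block diagonal problem is regarded as a problem with a single block.

System (1) is preserved by the congruence

$$X\to D^{-1}XD^{-T},\qquad S\to D^TSD,\qquad W\to D^TWD .$$

We may therefore assume that $X=S=V$ is diagonal, or that $X=I$ and $S$ is diagonal.

Since $WR$ is skew-symmetric, $\mathbf{Tr}\,R=0$. At a feasible pair we also have $\Delta X\bullet\Delta S=0$, so a step of length $\alpha$ gives

$$\mu(\alpha)=(1-\alpha)\mu+\alpha\tau. \tag{2}$$

A *run* is a sequence of positive definite pairs with

$$X_{k+1}=X_k+\alpha_k\Delta X_k,\qquad S_{k+1}=S_k+\alpha_k'\Delta S_k,\qquad \alpha_k,\alpha_k'\ge0,$$

where the direction solves (1) for a target $\tau_k$. It has a *common step length* if $\alpha_k=\alpha_k'$ for all $k$.

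### 3.3 Small updates

Scale so that $\tau=1$ and $X=S=V$. Let $Q$ be the unique matrix in $(\Delta X+\mathcal L)\cap(\Delta S+\mathcal L^\perp)$. It is determined by the first two conditions in (1), and it vanishes at feasible pairs. The next lemma adapts the argument of [10].

**Lemma 3.1** *Let $\delta=\delta(X,S;\tau)$ and $r=\delta+\|Q\|\le1/14$. For every $W$, system (1) is nonsingular, the full step is positive definite, and $\delta(X^+,S^+;\tau)\le60r^2$.*

*Proof* We have $\|V-I\|\le\delta$. Put $\omega=\|\Delta X\|+\|\Delta S\|$. In an eigenbasis of $W$ we have $R_{ij}R_{ji}\le0$, so

$$\|R\|\le\|R-R^T\|=\|(\Delta X-\Delta S)(V-I)-(V-I)(\Delta X-\Delta S)\|\le2\delta\omega .$$

The definition of $R$ then gives $\|\Delta X+\Delta S\|\le3\delta\omega+\delta$. Since $\Delta X-Q$ and $\Delta S-Q$ are orthogonal,

$$\omega\le2\|\Delta X+\Delta S\|+6\|Q\|\le6\delta\omega+2\delta+6\|Q\| .$$

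Hence $\omega\le12r<1-\delta$, and the full step is positive definite. For the homogeneous system the same estimate gives $\omega=0$.

Finally, $X^+S^+=I+R+\Delta X\Delta S$. By Schur's inequality, the new proximity is at most $2\delta\omega+\omega^2/4\le60r^2$. □

**Corollary 3.2** *The following holds for every scheme.*

(i) *Let $(X,S)$ be feasible, $\delta(X,S;\tau)\le10^{-3}$ and $\theta\le10^{-3}/\sqrt n$. The full step with target $(1-\theta)\tau$ gives proximity at most $10^{-3}$ to that target.*

(ii) *Suppose an optimal pair with zero gap satisfies $X^*+S^*\preceq\zeta I$. Then the algorithm of [8], started at $\zeta(I,0,I)$ with $\theta=10^{-4}/n$, keeps $\delta\le10^{-3}$, even without centering steps. Its iteration bound therefore keeps the same order.*

*Proof* Multiplying the target by $1-\theta$ changes $\delta$ to at most $(\delta+\theta\sqrt n)/(1-\theta)$. With Lemma 3.1 this gives (i).

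For (ii) we use the bound of [8, Sect. 5.4]. Under the stated assumption, the feasibility step has $\|Q\|\le2.586\,n\theta$ whenever $\frac12\|V^{-1}-V\|\le\frac18$. This bound does not involve the scheme. By Lemma 3.1 the proximity is below $10^{-4}$ after the step, and hence below $10^{-3}$ after the update. □

## 4 The long-step algorithm

Fix $\gamma,\sigma\in(0,1)$. Let $\mathcal N(\gamma)$ be the set of strictly feasible pairs with $\lambda_{\min}(XS)\ge\gamma\mu$. The algorithm is shown in Fig. 1.

```
Input: ε > 0; γ, σ in (0,1); a scheme; a pair (X,S) in N(γ).
while X•S ≥ ε do
    solve (1) with target τ = σμ;
    let α be the largest number in [0,1] such that
        (X,S) + t(ΔX,ΔS) lies in N(γ) for all t in [0,α];
    (X,S) := (X,S) + α(ΔX,ΔS);
end
```

**Fig. 1** Long-step path-following algorithm

### 4.1 Commutative schemes

If $WXS$ is symmetric, we can choose the congruence so that $X=S=V=\operatorname{diag}(v)$ and $W=\operatorname{diag}(w)$. In these coordinates we define

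$$U=V^{-1/2}\Delta X\,V^{-1/2},\qquad Z=V^{-1/2}\Delta S\,V^{-1/2}.$$

**Lemma 4.1** *If $WXS$ is symmetric, then (1) is nonsingular. If also $(X,S)\in\mathcal N(\gamma)$, $\mu=1$ and $\tau=\sigma$, then*

$$U_{ii}+Z_{ii}=\sigma/v_i^2-1,\qquad Z_{ij}=-r_{ij}U_{ij}\quad(i\ne j),$$

*where $r_{ij}$ lies between $v_i/v_j$ and $v_j/v_i$. Moreover, $\|U\|^2+\|Z\|^2\le n/\gamma^2$.*

*Proof* Entry by entry, the last equation of (1) reads

$$\Delta X_{ii}+\Delta S_{ii}=g_i:=\frac{\tau}{v_i}-v_i,\qquad \Delta S_{ij}=-r_{ij}\Delta X_{ij},\qquad r_{ij}=\frac{w_iv_j+w_jv_i}{w_iv_i+w_jv_j}.$$

The number $r_{ij}$ is a weighted mean of $v_j/v_i$ and $v_i/v_j$. In the homogeneous system, $0=\Delta X\bullet\Delta S=-\sum_{i,j}r_{ij}\Delta X_{ij}^2$ with $r_{ii}=1$, so its only solution is zero.

At a feasible pair, orthogonality gives

$$\sum_i\Delta X_{ii}\Delta S_{ii}=\sum_{i\ne j}r_{ij}\Delta X_{ij}^2=\sum_{i\ne j}\Delta S_{ij}^2/r_{ij}.$$

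Therefore

$$\|g\|^2=\sum_{i,j}\left(r_{ij}\Delta X_{ij}^2+\Delta S_{ij}^2/r_{ij}\right)\ge\gamma\left(\|U\|^2+\|Z\|^2\right),$$

because both $r_{ij}v_iv_j$ and $v_iv_j/r_{ij}$ are at least $\min(v_i,v_j)^2\ge\gamma$. Finally, $\|g\|^2\le n(\sigma^2/\gamma-2\sigma+1)\le n/\gamma$. □

**Lemma 4.2** *If $(X,S)\in\mathcal N(\gamma)$ and $WXS$ is symmetric, then the step length in Fig. 1 is at least $\sigma\gamma(1-\gamma)/(5n)$.*

*Proof* Normalize $\mu=1$, and let $0\le\alpha\le\sigma\gamma(1-\gamma)/(5n)$. Put

$$\omega=\sqrt n/\gamma,\qqu t_i=\gamma/v_i^2\in(0,1],\qquad d_i=1-t_i,\qquad T=\operatorname{diag}(t).$$

Since $\alpha\omega\le1/2$, the new pair is positive definite. It belongs to $\mathcal N(\gamma)$ if and only if

$$I+\alpha Z\succeq\mu(\alpha)\,T^{1/2}(I+\alpha U)^{-1}T^{1/2}.$$

We have $(I+\alpha U)^{-1}\preceq I-\alpha U+2\alpha^2\omega^2I$, $\mu(\alpha)=1-\alpha(1-\sigma)$ and $\omega\ge1$. It thus suffices to prove

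$$Y:=I-\mu(\alpha)T+\alpha\left(Z+T^{1/2}UT^{1/2}\right)\succeq3\alpha^2\omega^2I. \tag{3}$$

By Lemma 4.1,

$$Y_{ii}=d_i+\alpha\sigma t_i(t_i/\gamma-1)+\alpha\phi_{ii}Z_{ii},\qquad Y_{ij}=\alpha\phi_{ij}Z_{ij}\quad(i\ne j),$$

where $\phi_{ij}=1-\sqrt{t_it_j}/r_{ij}$ lies between $d_i$ and $d_j$.

By convexity, $t_i(t_i/\gamma-1)\ge(1-\gamma)/\gamma-2d_i/\gamma$. Since $\alpha\le\gamma/4$, this yields

$$d_i+\alpha\sigma t_i(t_i/\gamma-1)\ge\frac{d_i}2+\frac{\alpha\sigma(1-\gamma)}\gamma .$$

Let $u$ be a unit vector and $p=\sum_i d_iu_i^2$. Then

$$\Big|\sum_{i,j}\phi_{ij}Z_{ij}u_iu_j\Big|\le2\sum_{i,j}d_i|u_i|\,|Z_{ij}|\,|u_j|\le2\omega\sqrt p .$$

Consequently,

$$u^TYu\ge\frac p2-2\alpha\omega\sqrt p+\frac{\alpha\sigma(1-\gamma)}\gamma\ge\frac{\alpha\sigma(1-\gamma)}\gamma-2\alpha^2\omega^2 .$$

The bound on $\alpha$ makes the last expression at least $3\alpha^2\omega^2$, which proves (3). □

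### 4.2 Non-commutative schemes

**Lemma 4.3** *Let a scheme be analytic and not commutative. Then, after a congruence, there is a block with $X=I$ and $S=\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$, $\lambda_1<\dots<\lambda_k$, for which $e_1$ is not an eigenvector of $W$.*

*Proof* Take a block at which $WXS$ is not symmetric, and fix a congruence that makes $X=I$ and $S$ diagonal. Then $W_{ij}\ne0$ for some $i\ne j$.

The function $\lambda\mapsto W(I,\operatorname{diag}(\lambda))_{ij}$ is analytic on the positive orthant and is not identically zero. So it is nonzero somewhere in the open set where the entries of $\lambda$ are distinct and $\lambda_i$ is the smallest. Now permute the coordinates. □

**Lemma 4.4** *Let a scheme be analytic and not commutative. Then there are a strictly feasible problem and a nonempty relatively open subset of $\mathcal N(\gamma)$ with the following property. Every run that starts in this subset, has a common step length and targets $\sigma\mu_k$, and stays in $\mathcal N(\gamma)$ converges to a pair with positive duality gap.*

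*Proof* Take the block of Lemma 4.3. As $W^{-1}e_1$ is not parallel to $e_1$, there is a skew-symmetric $\Omega$ such that $J=W^{-1}\Omega$ has $J_{11}=-1$. Define

$$U_{ii}=0,\qquad U_{ij}=\frac{J_{ij}-J_{ji}}{\lambda_j-\lambda_i}\quad(i\neq j),\qquad Z=J-U\Lambda .$$

Both $U$ and $Z$ are symmetric. The derivative of $\lambda_{\min}((I+hU)(\Lambda+hZ))$ at $h=0$ is $J_{11}=-1$. Choose $h_0>0$ such that on $[0,h_0]$ both factors are positive definite, this eigenvalue is simple, and its derivative is at most $-1/2$.

Put $\mu=\lambda_1/\gamma$ and $\tau=\sigma\mu$. Fix $B\ge2/h_0$ with $\mu B^2>2|U\bullet Z|$. Append $N+1$ scalar blocks with $x_j=1$ and $s_j=s$, where $s$ is chosen so that the mean eigenvalue of the whole product is $\mu$. Then $s\to\mu$ as $N\to\infty$, so the resulting pair $\bar z$ lies in $\mathcal N(\gamma)$ for large $N$. Let $\mathcal L$ be spanned by $(U;a)$, where

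$$a=-(B,N^{-1/2},\dots,N^{-1/2}).$$

At $\bar z$ write $\Delta X=wU$ and $\Delta x=wa$. The last equation of (1) has the unique solution

$$\Delta S=wZ+\tau I-\Lambda,\qquad \Delta s_j=\tau-s-swa_j .$$

Orthogonality to $\mathcal L$ gives

$$w=\frac{(s-\tau)(B+\sqrt N)}{s(B^2+1)-U\bullet Z}.$$

Hence (1) is nonsingular for large $N$, and $w\to\infty$.

Let $f$ be the smallest eigenvalue of the product in the first block, minus $\gamma$ times the current value of $\mu$. Then $f\ge0$ on $\mathcal N(\gamma)$ and $f(\bar z)=0$. After a step $\alpha=h/w$ the first block is

$$\left(I+hU,\ \Lambda+hZ+(h/w)(\tau I-\Lambda)\right).$$

Fix $N$ large and put $\bar\alpha=h_0/w$. By (2) and the choice of $h_0$, the derivative of $f$ along the direction is negative on $[0,\bar\alpha]$. At $\alpha=\bar\alpha$ the first primal scalar equals $1-Bh_0<0$.

These properties persist under small perturbations. So there are a neighborhood $\mathcal U$ of $\bar z$ and constants $c,c'>0$ such that, at every feasible point of $\mathcal U$:

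- system (1) is nonsingular and its solution has norm at most $c'$;
- every positive definite step has $\alpha<\bar\alpha$ and decreases $f$ by at least $c\alpha$.

While a run from $z_0$ takes its steps from points of $\mathcal U$, these steps satisfy $\sum\alpha_k\le f(z_0)/c$. The run therefore travels at most $c'f(z_0)/c$. If $z_0$ is close enough to $\bar z$, the run never leaves $\mathcal U$ and converges to a point near $\bar z$. □

### 4.3 Complexity

Equation (2) and Lemmas 4.2 and 4.4 give our first main result.

**Theorem 4.5** *Let $\gamma,\sigma\in(0,1)$.*

(i) *With any commutative scheme, the algorithm of Fig. 1 stops after at most*

$$1+\frac{5n}{\sigma(1-\sigma)\gamma(1-\gamma)}\log\frac{n\mu_0}\varepsilon$$

*iterations, for $\varepsilon\le n\mu_0$.*

(ii) *With any analytic scheme that is not commutative, it converges to a non-optimal pair on some strictly feasible problem, for a nonempty relatively open set of starting points in $\mathcal N(\gamma)$. No other rule for a common step length that respects $\mathcal N(\gamma)$ avoids this.*

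## 5 An analysis of the AHO direction

In Theorem 4.5(ii) the iterates are stopped by the boundary of the neighborhood. We now show that AHO iterates can be stopped by the boundary of the cone itself. The last equation of (1) becomes

$$X\circ\Delta S+\Delta X\circ S=\tau I-X\circ S. \tag{4}$$

For $X\succ0$ it determines $\Delta S$ from $\Delta X$. In each block it is invariant under orthogonal changes of basis, under $(X,S)\to(cX,S/c)$, and under exchanging $X$ and $S$.

The mechanism is visible in one block with $X=\operatorname{diag}(H,x)$ and $H\gg x$. If $x$ grows quickly, then (4) makes $S_{22}$ fall quickly but leaves $S_{11}$ and $S_{12}$ almost unchanged. The matrix $S$ is thus driven towards singularity.

### 5.1 Two blocks that limit the step lengths

To limit both step lengths we use the *double* of a problem. This is its direct sum with the copy in which $(X,\mathcal L)$ and $(S,\mathcal L^\perp)$ are exchanged. System (1) splits over the two summands.

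Consider an AHO run with targets in $[0,1]$, and two of its blocks of order 2. In this subsection $(X_k,S_k)$ and $(X_k',S_k')$ denote these blocks. Suppose that

$$X_0=S_0'=\begin{pmatrix}H&0\\0&1\end{pmatrix},\qquad S_0=X_0'=\begin{pmatrix}s_1&q\\q&s_2\end{pmatrix},\qquad q^2\ge\rho^2s_1s_2, \tag{5}$$

where $0<\rho<1$. Let $E=e_2e_2^T$. Given $\kappa$ and $\Gamma$, we call step $k$ *driven* if

$$\Delta X_k=w_kE+F_k,\qquad \Delta S_k'=w_k'E+F_k',$$

with

$$\|F_k\|,\|F_k'\|\le\kappa,\qquad w_k,w_k'\ge\Gamma,\qquad \tfrac12\le w_k/w_k'\le2 .$$

**Lemma 5.1** *Let $K=(8/\rho^2)^{12}$ and $H\ge200K$. There is a compact set $\mathcal C\subset\mathbf S^2_{++}\times\mathbf S^2_+$, depending only on the data in (5), such that for each $\kappa$ the following holds when $\Gamma$ is large enough. If steps $0,\dots,m-1$ are driven, then $(X_m,S_m)$ and $(S_m',X_m')$ lie in $\mathcal C$, and*

$$z_m:=\sum_{k<m}(\alpha_k+\alpha_k')(w_k+w_k')\le K .$$

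*Proof* Put

$$x_k=1+\sum_{i<k}\alpha_iw_i,\qquad h_k=\alpha_k'w_k,\qquad x_k'=1+\sum_{i<k}\alpha_i'w_i',\qquad h_k'=\alpha_kw_k' .$$

We prove by induction that $z_k\le K$, that

$$(S_k)_{11}\le2s_1,\qquad |(S_k)_{12}-q|\le|q|/2,\qquad (S_k)_{22}\le s_2, \tag{6}$$

and that (6) also holds for $X_k'$.

These statements imply $1\le x_k\le1+K$ and $\|X_k-\operatorname{diag}(H,x_k)\|\le\kappa K/\Gamma$, and similarly for $S_k'$. This provides the set $\mathcal C$. Since $S_k\succ0$, (6) also implies

$$(S_k)_{22}\ge\frac{q^2}{8s_1}\ge\frac{\rho^2s_2}8 . \tag{7}$$

Assume that the statements hold for $k\le m$ and that step $m$ is driven too. Let $o(1)$ denote terms that tend to zero as $\Gamma\to\infty$, uniformly in $k$ and in the run. Solving (4) gives, for $k\le m$,

$$
\frac{(\Delta S_k)_{11}}{w_k}=o(1),\qquad
\frac{(\Delta S_k)_{12}}{w_k}=-\frac{(S_k)_{12}}{H+x_k}+o(1),\qquad
\frac{(\Delta S_k)_{22}}{w_k}=-\frac{(S_k)_{22}}{x_k}+o(1). \tag{8}
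$$

For large $\Gamma$, it follows from (7) and (8) that

$$(S_{k+1})_{22}\le(S_k)_{22}\Big(1-\frac{h_k}{2x_k}\Big). \tag{9}$$

Positivity of $S_{m+1}$ forces $h_m\le2(1+K)$. In the same way, $h_m'\le2(1+K)$. The bound on $w_k/w_k'$ gives

$$z_{k+1}-z_k\le3(h_k+h_k'), \tag{10}$$

so that $\sum_{k\le m}h_k\le z_{m+1}\le25K$.

Summing the first two relations in (8), we find

$$|(S_{m+1})_{11}-s_1|=o(1),\qquad |(S_{m+1})_{12}-q|\le25K\,\frac{2|q|}H+o(1)\le\frac{|q|}4+o(1).$$

Together with (9), this proves (6), and hence (7), at $m+1$. The same argument applies to $X_{m+1}'$.

Now (7) and (9) yield $\sum_{k\le m}h_k/x_k\le\ell:=2\log(8/\rho^2)$, and likewise $\sum_{k\le m}h_k'/x_k'\le\ell$. Since $x_k,x_k'\le1+z_k$, inequality (10) gives

$$1+z_{k+1}\le(1+z_k)\Big(1+\frac{3h_k}{x_k}+\frac{3h_k'}{x_k'}\Big).$$

Therefore $1+z_{m+1}\le\exp(6\ell)=K$, which completes the induction. □

### 5.2 The largest admissible barrier update

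A large-update method starts near the central path, multiplies the target by $1-\theta$, and takes damped steps until it is close to the new center. With AHO steps this inner loop need not end.

**Theorem 5.2** *For every $\delta_0\in(0,1)$ there is a constant $c_0$ with the following property. If $\theta\in(0,1)$, $n$ is even and $\theta\sqrt n\ge c_0$, then some problem of order $n$ has a strictly feasible pair with $\delta(X,S;\mu_0)=\delta_0$ from which every AHO run with targets*

$$0\le\tau_k\le(1-\theta)\max\{\mu_0,\mu_k\}$$

*satisfies $\mu_k\ge(1-\theta/2)\mu_0$ for all $k$. All Newton systems of such a run are nonsingular.*

*Proof* Let $\rho=\delta_0/2$ and $H=200K$. Take the first block in (5) with $s_1=1/H$, $s_2=1$ and $q=\rho/\sqrt H$. Its product has eigenvalues $1\pm\rho$. Append $N$ scalar blocks with $x_j=s_j=1$, let $\mathcal L$ be spanned by $(ME;-e)$, and form the double. Then $n=2N+4$, $\mu_0=1$, and the proximity is $2\rho$.

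We take $M=B/\theta$ and $N\ge BM^2$, where $B$ will be chosen large in terms of $\rho$ alone. The condition on $N$ holds when $\theta\sqrt n\ge c_0$ for a suitable $c_0$. Below, the constants in $O(\cdot)$ depend only on $\rho$.

In the first summand, $X=\operatorname{diag}(H,1+Mt)$ and $x_j=1-t$. The dual scalars keep a common value $s$, and dual feasibility gives $s=1+(M/N)(S_{22}-1)$. Eliminating the dual direction from (1) leaves

$$
\Big(\frac{Ns}{1-t}+\frac{M^2S_{22}}{X_{22}}\Big)\Delta t
=N\Big(s-\frac\tau{1-t}\Big)+M\Big(\frac\tau{X_{22}}-S_{22}\Big). \tag{11}
$$

The coefficient of $\Delta t$ is positive, so the system is nonsingular.

Take $\Gamma$ from Lemma 5.1 with $\kappa=0$, and suppose that all steps before step $k$ were driven, with $w=M\Delta t$ and with targets in $[0,1]$. The lemma gives $0\le t\le K/M$ and bounds the blocks. Hence

$$s=1+O(1/M),\qquad \mu_k=1+O(1/M)=1+O(\theta/B).$$

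For large $B$ we obtain $\mu_k\ge1-\theta/2$ and $\tau_k\le1-\theta/2$. Equation (11) now gives

$$\Delta t=(1-\tau_k)\left(1+O(1/B)\right).$$

The same estimate holds in the second summand. So $w_k,w_k'\ge B/4\ge\Gamma$, and their ratio lies in $[1/2,2]$. Step $k$ is therefore driven, and the theorem follows by induction. □

By Corollary 3.2(i), the order $1/\sqrt n$ in Theorem 5.2 is sharp for $\delta_0\le10^{-3}$.

### 5.3 Failure from the usual infeasible start

Theorem 5.2 excludes pure centering steps, and its starting point is not exactly central. The next result removes both restrictions.

**Theorem 5.3** *Let $\sigma,\eta\in(0,1)$. There are a strictly feasible problem and a number $\zeta>0$ with the following properties.*

(i) *From $X_0=S_0=\zeta I$, two full AHO steps with targets $\sigma\mu_0$ and $\sigma\mu_1$ lead to a point $(X_1,S_1)$ of the central path and then to a strictly feasible pair $(X_2,S_2)$. On both segments the matrices are positive definite, and $|\lambda_i(XS)-\mu|\le\eta\mu$ for all $i$.*

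(ii) *Every AHO run from $(X_2,S_2)$ with targets $\tau_k\in[0,\mu_k]$ has nonsingular Newton systems, converges, and satisfies $\mu_k\ge0.9\,\mu_2$ for all $k\ge2$.*

*Proof* We construct one summand and take its double.

*Step 1: the scalar blocks.* Choose $0<\chi<\min\{\eta\sigma,(1-\sigma)^2/4\}$ and put

$$\xi_{1,2}=\frac{1+\sigma}2+\sqrt{\frac{(1-\sigma)^2}4\mp\chi},\qquad \xi_3=\sigma .$$

These three numbers are distinct and lie in $(0,1+\sigma)$. The vectors $d=\xi-e$ and $d'=\sigma e-\xi$ have componentwise products $\chi,-\chi,0$, so they are orthogonal. Choose $a$ such that $\{a,d\}$ is a basis of the plane orthogonal to $d'$.

For positive $x,s\in\mathbf R^3$, consider the nonsingular LO Newton system

$$\Delta x=\Delta t\,a+\Delta u\,d,\qquad a^T\Delta s=d^T\Delta s=0,\qquad s_j\Delta x_j+x_j\Delta s_j=\tau-x_js_j. \tag{12}$$

Let $x=\xi$ and $s=(1+\sigma)e-\xi$, and suppose that $\Delta t=0$. Writing $\Delta s=\nu d'$, we see that the polynomial

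$$\Delta u\,(z-1)(1+\sigma-z)+\nu z(\sigma-z)+z(1+\sigma-z)-\tau$$

has the three roots $\xi_j$. Its degree is at most two, so it vanishes identically. Comparing coefficients gives $\Delta u=\nu=-1/2$ and $\tau=(1+\sigma)/2$.

Put $\bar\tau=(1+3\sigma)/4$, so that $\sigma<\bar\tau<(1+\sigma)/2$. After changing the sign of $a$ if necessary, $\Delta t>0$ for all $\tau\in[0,\bar\tau]$.

By continuity there are a compact neighborhood $\mathcal U\subset\mathbf R^6_{++}$ of this point $(x,s)$ and constants $c,c'>0$ such that, on $\mathcal U$ and for $\tau\in[0,\bar\tau]$:

- $\Delta t\ge c$, and $|\Delta u|$, $\|\Delta x\|$ and $\|\Delta s\|$ are at most $c'$;
- for a fixed $\tau$, any two values of $\Delta t$ have ratio at most $3/2$;
- $0.9\,\sigma<x^Ts/3<\bar\tau$.

*Step 2: the block of order 2.* Put $p=(\xi_1+\xi_2)/2$, $r=(\xi_2-\xi_1)/2$ and $p'=1+\sigma-p<p$. For $\beta>1$ let

$$G=\operatorname{diag}(\beta^{1/2},\beta^{-1/2}),\qquad \Xi=\begin{pmatrix}p&r\\r&p\end{pmatrix},\qquad U=G(\Xi-I)G,\qquad Z=G^{-1}(\sigma I-\Xi)G^{-1}.$$

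The eigenvalues of $\Xi$ are $\xi_1$ and $\xi_2$, so $U\bullet Z=0$. Define

$$\hat X=G^2+U=\begin{pmatrix}p\beta&r\\r&p/\beta\end{pmatrix},\qquad \hat S=G^{-2}+Z=\begin{pmatrix}p'/\beta&-r\\-r&p'\beta\end{pmatrix}.$$

Both matrices are positive definite, and their determinants do not depend on $\beta$.

Let $q$ be the off-diagonal entry of $\hat S$ in an eigenbasis of $\hat X$. Computing the commutator of $\hat X$ and $\hat S$ in both bases gives

$$|q|=\frac{r(p-p')(\beta-1/\beta)}{\sqrt{p^2(\beta-1/\beta)^2+4r^2}}\longrightarrow\frac{r(p-p')}p>0\qquad(\beta\to\infty).$$

In that eigenbasis the product of the diagonal entries of $\hat S$ is $q^2+\det\hat S$. So the inequality in (5) holds with a fixed $\rho$ for all large $\beta$, while the condition number $H$ of $\hat X$ tends to infinity.

Fix $\beta$ with $H\ge200K$. An orthogonal change of basis and a scalar rescaling bring $(\hat X,\hat S)$ to the form (5). We keep the name $E$ for the matrix that corresponds to $e_2e_2^T$ under this transformation.

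*Step 3: the problem and the first two steps.* Repeat each of the three scalar blocks $N$ times. Take the pair $((G^2;e),(G^{-2};e))$, which is central with $\mu=1$, and let $\mathcal L$ be spanned by

$$(U;d)\quad\text{and}\quad(ME;a_N),\qquad a_N=a-\frac{M\,E\bullet Z}{N\|d'\|^2}\,d' .$$

The numbers $M$ and $N$ are chosen in Step 4. By construction, $(Z;d')\in\mathcal L^\perp$.

The direction $((U;d),(Z;d'))$ has $R=0$ for the target $\sigma$. By Lemma 4.1 it is the unique solution of (1) at this central pair. After a step $\alpha\in[0,1]$, the eigenvalues of $XS$ are $\mu(\alpha)$ and $\mu(\alpha)\pm\alpha^2\chi$, where $\mu(\alpha)\ge\sigma$. This will be the second step in (i). It ends at the block $(\hat X,\hat S)$ and the scalars $x=\xi$, $s=(1+\sigma)e-\xi$, with $\mu_2=\sigma$.

To obtain the first step, rescale every scalar block by $(x,s)\to(\beta x,s/\beta)$, which does not affect (4). The central pair $(X_1,S_1)$ of the double then satisfies

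$$X_1+S_1=(\beta+1/\beta)I .$$

Put $\zeta=(\beta+1/\beta)/(1+\sigma)$. At $(\zeta I,\zeta I)$, equation (4) says that the primal and dual matrices after the full step have sum $(1+\sigma)\zeta I$. Hence this step ends at $(X_1,S_1)$. Along the segment, $XS$ is a positive multiple of $I$. This proves (i).

*Step 4: the remaining steps.* We return to the unscaled scalar blocks. Repeated scalars remain equal throughout a run. In each summand, system (1) consists of (4) for every block together with

$$\Delta X=M\Delta t\,E+\Delta u\,U,\qquad \Delta x=\Delta t\,a_N+\Delta u\,d,$$

$$a_N^T\Delta s=-\frac MN\,E\bullet\Delta S,\qquad d^T\Delta s=-\frac1N\,U\bullet\Delta S .$$

Eliminate $\Delta S$ by means of (4). For fixed $M$ and $N\to\infty$, the resulting system tends to (12), uniformly for blocks in $\mathcal C$, scalars in $\mathcal U$ and $\tau\in[0,\bar\tau]$.

For large $N$ and all such states, the system is therefore nonsingular. Its solution has $\Delta t\ge c/2$, and $|\Delta u|$, $\|\Delta x\|$ and $\|\Delta s\|$ are at most $2c'$. The values of $\Delta t$ in the two summands differ by a factor of at most 2. Also $0.9\,\sigma\le\mu\le\bar\tau$, because the two blocks of order 2 contribute only $O(1/N)$ to $\mu$.

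The bound on $\Delta u\,U$ gives a value of $\kappa$ that does not depend on $M$ or $N$. Take $\Gamma$ from Lemma 5.1. Choose $M\ge2\Gamma/c$ so large that $\mathcal U$ contains the ball of radius $2c'K/(Mc)$ around $(\xi,(1+\sigma)e-\xi)$. Then choose $N$ large.

Suppose that all steps taken so far from $(X_2,S_2)$ were driven, with $w=M\Delta t\ge Mc/2$. By Lemma 5.1 the blocks lie in $\mathcal C$, and

$$\sum_k(\alpha_k+\alpha_k')\le\frac K{Mc}.$$

So the scalars of both summands still lie in $\mathcal U$. The next target then lies in $[0,\bar\tau]$, and the next step is driven in the same way.

By induction this holds for all steps. The step lengths are summable and the directions are bounded, so the run converges, with $\mu_k\ge0.9\,\sigma$ throughout. □

Every scheme takes the same first two steps in this example, by Lemma 4.1. If $\eta\le1-\gamma$, any commutative scheme then solves the problem within the bound of Theorem 4.5(i).

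### 5.4 Neighborhoods defined through $XS+SX$

One can instead confine the iterates to a region where $X\circ S\succeq0$, as in [6]. The next theorem shows what this may cost.

**Theorem 5.4** *There is an absolute constant $c>0$ such that for every integer $\beta\ge2$ some problem with $n=2$ and rational data of bit size $O(\log\beta)$ has a central point with the following property. Every AHO run from that point with targets $\tau_k\in[0,\mu_k]$, a common step length $\alpha_k\in[0,1]$ and $X_k\circ S_k\succeq0$ needs at least $c\sqrt\beta$ steps to halve the duality gap.*

*Proof* Let $G=\operatorname{diag}(\beta^{1/2},\beta^{-1/2})$ and $U=\begin{pmatrix}1&1\\1&0\end{pmatrix}$. Start at $(G^2,G^{-2})$, and let $\mathcal L$ be spanned by

$$GUG=\begin{pmatrix}\beta&1\\1&0\end{pmatrix}.$$

Write $X=G\hat XG$ and $S=G^{-1}\hat SG^{-1}$. The affine spaces for $\hat X$ and $\hat S$ do not depend on $\beta$, and the starting point becomes $(I,I)$.

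For a matrix $J$ of order 2 define

$$\pi(J)=\left(J_{11}-J_{22},\ J_{12}+\beta^{-2}J_{21}\right),$$

and put $\pi^k=\pi(\hat X_k\hat S_k)$. The off-diagonal entry of $X_k\circ S_k$ is $\beta\pi_2^k/2$, and its trace is $2\mu_k\le2$. Positive semidefiniteness thus implies

$$|\pi_2^k|\le2/\beta . \tag{13}$$

Write $\tau_k=\sigma_k\mu_k$ and $J=\Delta\hat X\,\hat S+\hat X\Delta\hat S$. Equation (4) reads

$$\tfrac12\mathbf{Tr}\,J=-(1-\sigma_k)\mu_k,\qquad \pi(J)=-\pi^k .$$

At $(I,I)$ the matrix $J=\Delta\hat X+\Delta\hat S$ is symmetric, so the system is nonsingular for every value of the parameter $\beta^{-2}$ in $[0,1]$. Hence, in a ball $\mathcal U$ around $(I,I)$ that is independent of $\beta$, the direction has the form

$$(1-\sigma_k)(D_X,D_S)+O(\|\pi^k\|).$$

Here $(D_X,D_S)$ is the bounded solution for the right-hand sides $-\mu_k$ and $0$.

At $(I,I)$ we have $D_X=-U/3$ and $D_S=U/3-I$, so $D_XD_S=(2U-I)/9$. After shrinking $\mathcal U$, we may assume that $\pi_2(D_XD_S)\ge1/9$ and $\mu>1/2$ on $\mathcal U$.

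Suppose that the iterate lies in $\mathcal U$ and that $\|\pi^k\|\le\beta^{-1/2}$. Put $p=\alpha_k(1-\sigma_k)$. We have

$$\pi^{k+1}=(1-\alpha_k)\pi^k+\alpha_k^2\,\pi(\Delta\hat X\Delta\hat S). \tag{14}$$

The second component of (14), together with (13), gives

$$p^2/9\le4/\beta+O(p\beta^{-1/2}+\beta^{-1}),$$

so $p=O(\beta^{-1/2})$. The iterate therefore moves by $O(\beta^{-1/2})$, and (14) gives $\|\pi^{k+1}\|\le\|\pi^k\|+O(\beta^{-1})$.

As $\pi^0=0$, both hypotheses persist for $c\sqrt\beta$ steps if $c$ is small enough. During these steps $\mu_k>1/2$. □

## 6 Concluding remarks

The question in [8] about other symmetrization schemes has different answers for small and large updates. With small updates, any Monteiro–Zhang scheme can be used. In the long-step algorithm, an analytic blockwise scheme can be used exactly when it is commutative, and it then attains the LO bound. For the AHO direction, the limit $\theta=O(1/\sqrt n)$ of the short-step theory is a property of the direction itself.

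These are worst-case results, and they do not conflict with the high accuracy reported for AHO steps in [1]. The orders of the problems in Theorems 5.2 and 5.3 are large, and we have not tried to reduce them. In Theorem 5.3 we do not claim that $\zeta$ bounds an optimal solution. The first step there already reaches the central path of the original problem.

Two questions are left open. One is whether a second-order corrector of Mehrotra's type can be defeated in a similar way. The other is to classify schemes that are merely continuous, since Lemma 4.3 uses analyticity to move the failure of commutativity to the smallest eigenvalue.

## References

1. Alizadeh, F., Haeberly, J.-P.A., Overton, M.L.: Primal-dual interior-point methods for semidefinite programming: convergence rates, stability and numerical results. SIAM J. Optim. **8**, 746–768 (1998)
2. Deza, A., Nematollahi, E., Peyghami, R., Terlaky, T.: The central path visits all the vertices of the Klee–Minty cube. Optim. Methods Softw. **21**, 851–865 (2006)
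3. Gu, G., Roos, C.: Counterexample to a conjecture on an infeasible interior-point method. SIAM J. Optim. **20**, 1862–1867 (2010)
4. Helmberg, C., Rendl, F., Vanderbei, R.J., Wolkowicz, H.: An interior-point method for semidefinite programming. SIAM J. Optim. **6**, 342–361 (1996)
5. Kojima, M., Mizuno, S., Yoshise, A.: A primal-dual interior point algorithm for linear programming. In: Megiddo, N. (ed.) Progress in Mathematical Programming, pp. 29–47. Springer, New York (1989)
6. Kojima, M., Shida, M., Shindoh, S.: A predictor-corrector interior-point algorithm for the semidefinite linear complementarity problem using the Alizadeh–Haeberly–Overton search direction. SIAM J. Optim. **9**, 444–465 (1999)
7. Kojima, M., Shindoh, S., Hara, S.: Interior-point methods for the monotone semidefinite linear complementarity problem in symmetric matrices. SIAM J. Optim. **7**, 86–125 (1997)
8. Mansouri, H., Roos, C.: A new full-Newton step $O(n)$ infeasible interior-point algorithm for semidefinite optimization. Numer. Algorithms **52**, 225–255 (2009)
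9. Monteiro, R.D.C.: Primal-dual path-following algorithms for semidefinite programming. SIAM J. Optim. **7**, 663–678 (1997)
10. Monteiro, R.D.C.: Polynomial convergence of primal-dual algorithms for semidefinite programming based on the Monteiro and Zhang family of directions. SIAM J. Optim. **8**, 797–812 (1998)
11. Monteiro, R.D.C., Zanjácomo, P.: A note on the existence of the Alizadeh–Haeberly–Overton direction for semidefinite programming. Math. Program. **78**, 393–396 (1997)
12. Monteiro, R.D.C., Zhang, Y.: A unified analysis for a class of long-step primal-dual path-following interior-point algorithms for semidefinite programming. Math. Program. **81**, 281–299 (1998)
13. Muramatsu, M.: On a commutative class of search directions for linear programming over symmetric cones. J. Optim. Theory Appl. **112**, 595–625 (2002)
14. Nesterov, Y., Todd, M.J.: Primal-dual interior-point methods for self-scaled cones. SIAM J. Optim. **8**, 324–364 (1998)
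15. Peng, J., Roos, C., Terlaky, T.: Self-regular functions and new search directions for linear and semidefinite optimization. Math. Program. **93**, 129–171 (2002)
16. Todd, M.J., Toh, K.C., Tütüncü, R.H.: On the Nesterov–Todd direction in semidefinite programming. SIAM J. Optim. **8**, 769–796 (1998)
17. Wächter, A., Biegler, L.T.: Failure of global convergence for a class of interior point methods for nonlinear programming. Math. Program. **88**, 565–574 (2000)
18. Zhang, Y.: On extending some primal-dual interior-point algorithms from linear programming to semidefinite programming. SIAM J. Optim. **8**, 365–386 (1998)
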